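# Noise Injection Trains Two-Layer Networks from Every Initialization, but Not Three-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mishchenko and Stich reported that injecting Gaussian noise into the weights works well for two-layer networks but not for deeper ones, and left the explanation open.

We prove a depth separation of this kind. On a wide two-layer ReLU network, gradient descent with noise injection and a norm safeguard reduces the smoothed training loss at rate $\tilde{\mathcal O}(1/K)$ from **every** initialization. This holds for arbitrary labels and any pairwise non-parallel unit inputs, with a constant stepsize and a constant, sufficiently large noise level. For incoherent inputs, the width and the number of steps are polynomial. With three layers, there is an initialization with bounded entries from which no noise level succeeds in polynomial time.

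## 1. Introduction

Noise injection evaluates each gradient at a randomly perturbed copy of the weights and then discards the perturbation. Mishchenko and Stich [13] analyzed it for objectives that are bounded perturbations of a Polyak-Łojasiewicz (PL) function. Their guarantee has an error floor that grows with the number of parameters, and they do not verify their assumption for any network. It therefore cannot account for the difference they observed between two layers and more.

In this work, we analyze the network loss directly. For two layers, Theorem 5 shows that the method reaches a near-global minimum of the smoothed loss. It may start at a spurious local minimum, at a degenerate saddle point, or with all neurons dead or identical. For three layers, Theorem 6 gives a starting point at which every noise level is either too weak to move the iterate or too strong to allow a small loss.

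The main tool is an exact entropy identity that combines Gaussian noise with the homogeneity of ReLU. It bounds the information that a neuron's new position carries about the noise just used, summed over the whole run. This one bound controls the increase of the loss caused by the noise, and it also gives a PL inequality with a summable defect.

**Related Work.** General guarantees for smoothing assume that the objective is close to a well-behaved function [8, 13, 20]. The regularizing effect of weight noise is studied in [15], and two-layer training with Gaussian input masks in [9].

Wide ReLU networks have spurious local minima [4]. Polynomial-time convergence on general data is known from a random initialization, which supplies a well-conditioned tangent kernel [6, 10]. Mean-field results without noise assume a well-spread initialization and convergence of the flow [3, 17]. Mean-field Langevin dynamics converges from general initializations [12], but the general rates rest on log-Sobolev constants that are exponentially small in the inverse temperature [2, 14].

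Two results are closest to ours. Zhou et al. [23] prove polynomial-time convergence of annealed noise injection from an arbitrary initialization, for one convolutional filter with Gaussian inputs and teacher labels. Wang et al. [21] treat arbitrary initializations for linearly separable data. We need no teacher, input distribution or linear separability.

Our proof borrows the balancedness of homogeneous layers [5], information bounds on bias [18, 22], the isolation of one ReLU hyperplane [10], and VC bounds for arithmetic programs [7]. Harmonic potentials, a continuous relative of our identity, were used to exclude stable equilibria of neurons in [16].

## 2. Problem and assumptions

Let $z_1,\dots,z_n\in\mathbb R^d$ be inputs and $y\in\mathbb R^n$ labels. We write $\langle r,r'\rangle_n=\frac1n\sum_i r_ir_i'$ and $\|r\|_n^2=\langle r,r\rangle_n$. The parameter $x=(\theta_1,\dots,\theta_m)$ consists of neurons $\theta_j=(a_j,w_j)\in\mathbb R\times\mathbb R^d$, and

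$$f(x)=\frac12\|N(x)-y\|_n^2,\qquad N(x)=\frac1m\sum_{j=1}^m\psi(\theta_j),\qquad \psi_i(a,w)=a\,\sigma(\langle w,z_i\rangle).$$

Here $\sigma(t)=\max(t,0)$, and gradients use $\sigma'(0)=0$. Both layers are trained.

**Assumption 1** *The inputs are unit vectors, and $p\ge2$ is an even integer such that $n|\langle z_i,z_l\rangle|^p\le\frac14$ for all $i\ne l$.*

Such a $p$ exists whenever no two inputs are parallel. If the inner products are bounded away from $\pm1$, then $p=\mathcal O(\log n)$. For $n\le d^{\mathcal O(1)}$ uniformly random inputs, $p=\mathcal O(1)$ with high probability.

**Assumption 2** *The number $B>0$ satisfies $|y_i|\le B^2$ for all $i$, and every neuron of $x_0$ has norm at most $B$.*

This only names the scale of the problem. Below, $C$ and $c$ denote positive absolute constants that may change from line to line.

## 3. General theory for a noisy neuron

The smoothed loss is $f_\zeta(x)=\mathbb E_{u\sim\mathcal N(0,\mathbf I)}f(x+\zeta u)$. We study the full-batch version of Algorithm 1 in [13] with one safeguard: a neuron whose norm exceeds $\zeta$ is no longer updated.

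**Algorithm 1** Gradient descent with noise injection

> **Input:** initialization $x_0$, stepsize $\gamma$, noise level $\zeta$
> **for** $k=0,\dots,K-1$ **do**
> &emsp; Sample $u_k\sim\mathcal N(0,\mathbf I)$
> &emsp; $\theta_{j,k+1}=\theta_{j,k}-\gamma\,\mathbf 1\{\|\theta_{j,k}\|\le\zeta\}\,\nabla_{\theta_j}f(x_k+\zeta u_k)$ for all $j$
> **end for**

Replacing $x$ by $x/\zeta$ and $y$ by $y/\zeta^2$ divides $f$ by $\zeta^4$ and sets the noise level to one. Lemmas 1–4 use these units. They assume that $K\ge3$, that all neurons start in the unit ball, and that $\eta=\gamma\zeta^2/m$ is at most a small absolute constant.

We split vectors in $\mathbb R\times\mathbb R^d$ as $u=(u^a,u^w)$. For $r\in\mathbb R^n$, define

$$g_r(w)=\frac1n\sum_ir_i\sigma(\langle w,z_i\rangle),\quad V_r(a,w)=\big(g_r(w),\,a\nabla g_r(w)\big),\quad h_r(a,w)=a\,\mathbb E g_r(w+u^w).$$

With the residuals $r_k=N(x_k+u_k)-y$, the algorithm reads

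$$\theta_{j,k+1}=\theta_{j,k}-\eta\,\mathbf 1\{\|\theta_{j,k}\|\le1\}\,V_{r_k}(\theta_{j,k}+u_{j,k}).\tag{1}$$

We have $\mathbb EV_r(\theta+u)=\nabla h_r(\theta)$. Bounding each summand and using $\frac1n\sum_i|r_i|\le\|r\|_n$ gives

$$\|V_r(v)\|\le\|r\|_n\|v\|,\qquad\|\nabla^sh_r(\theta)\|\le C\|r\|_n(1+\|\theta\|)\quad(s=1,2,3).\tag{2}$$

In the same way, for $\|\theta\|\le3$, the sub-Gaussian and sub-exponential norms satisfy

$$\big\|\,\|V_r(\theta+u)\|\,\big\|_{\rm subG}\le C\|r\|_n,\qquad\big\|\langle V_r(\theta+u),u\rangle\big\|_{\rm subE}\le C\|r\|_n.\tag{3}$$

**The test neuron.** Neurons interact only through the residuals, so we study one neuron driven by a fixed sequence $(r_k)$. Put $R_k=\|r_k\|_n$, and call the sequence *admissible* if $\sum_kR_k^2\le1$. Shorter sequences are padded with zeros.

Fix $0<\nu\le1/(K(d+1))$. Let $J$ be uniform on $\{1,\dots,m\}$, let $\xi$ be uniform on $[0,\nu]^{d+1}$, and let the $u_k$ be fresh standard Gaussians in $\mathbb R^{d+1}$, all independent. Define

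$$\vartheta_0=\theta_{J,0}+\xi,\qquad\vartheta_{k+1}=\vartheta_k-\eta\mathbf 1_{\mathcal A_k}V_{r_k}(\vartheta_k+u_k),\qquad\mathcal A_k=\{\|\vartheta_k-\xi\|\le1\}.$$

The shift $\xi$ appears only in the analysis. The events $\mathcal A_k$ decrease in $k$, and $\|\vartheta_k\|\le2$ on $\mathcal A_k$. Set

$$e_k=\mathbb E\,\psi(\vartheta_k+u_k)-y,\qquad D_k=\mathbb E\big[\|\nabla h_{r_k}(\vartheta_k)\|^2;\mathcal A_k\big].$$

Note that $e_k$ depends only on $r_0,\dots,r_{k-1}$. When the test neuron is driven by the residuals of an actual run, these expectations treat the residuals as fixed.

**Lemma 1** *With probability at least $1-\delta/2$ over the run of Algorithm 1, every $k<K$ for which $(r_0,\dots,r_{k-1})$ is admissible satisfies*

$$\|r_k-e_k\|_n\le\frac{Cn^2d^{3/2}K^{5/2}}{\delta\sqrt m}+CKd^{3/2}\nu.$$

The proof, in Appendix A, uses uniform convergence over all residual sequences. It needs no stability of the dynamics, which keeps the width polynomial in $K$.

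Let $\varphi$ be the standard Gaussian density. Let $\rho_k$ and $\tilde\rho_k$ be the sub-probability densities of $\vartheta_k$ and $\vartheta_{k+1}$ on $\mathcal A_k$. The shear $(\theta,v)\mapsto(\theta-\eta V_{r_k}(v),v)$ preserves volume. Hence, on $\mathcal A_k$, the pair $(\vartheta_{k+1},\vartheta_k+u_k)$ has density

$$P_k(\theta,v)=\rho_k\big(\theta+\eta V_{r_k}(v)\big)\,\varphi\big(v-\theta-\eta V_{r_k}(v)\big).$$

If the query point were instead a fresh perturbation of the *new* position, the density would be $Q_k(\theta,v)=\tilde\rho_k(\theta)\varphi(v-\theta)$. The two densities have equal mass. Define

$$\mathrm{KL}_k=\iint P_k\log\frac{P_k}{Q_k}\ \ge0,\qquad I_k=\mathrm{KL}_k+\eta^2R_k^2.$$

**Lemma 2** *Every admissible sequence satisfies $\sum_{k<K}I_k\le Cd\log(1/\nu)$.*

**Proof** Let $H(\rho)=-\int\rho\log\rho$. By induction, $\rho_k$ and $\tilde\rho_k$ are bounded and have finite second moments, so their entropies are finite. Write $V=V_{r_k}(\vartheta_k+u_k)$ and $\vartheta_k=(a,w)$. By definition,

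$$\mathrm{KL}_k=H(\tilde\rho_k)-H(\rho_k)+\mathbb E\Big[\eta\langle V,u_k\rangle+\frac{\eta^2}2\|V\|^2;\mathcal A_k\Big].$$

Homogeneity of ReLU gives $\langle V^w,w+u_k^w\rangle=(a+u_k^a)V^a$. With $q(a,w)=\frac12(\|w\|^2-a^2)$, it follows that on $\mathcal A_k$,

$$\eta\langle V,u_k\rangle+\frac{\eta^2}2\|V\|^2=q(\vartheta_{k+1})-q(\vartheta_k)+2\eta u_k^aV^a+\eta^2(V^a)^2.$$

Since $V^a$ does not depend on $u_k^a$, we obtain the identity

$$\mathrm{KL}_k=H(\tilde\rho_k)-H(\rho_k)+\mathbb Eq(\vartheta_{k+1})-\mathbb Eq(\vartheta_k)+\eta^2\,\mathbb E[(V^a)^2;\mathcal A_k].\tag{4}$$

Write $\tilde\rho_k=\rho_{k+1}+\rho_k^\dagger$, where $\rho_k^\dagger$ is the newly frozen part. Subadditivity of $-t\log t$ gives $H(\tilde\rho_k)\le H(\rho_{k+1})+H(\rho_k^\dagger)$. The $K+1$ functions $\rho_K,\rho_0^\dagger,\dots,\rho_{K-1}^\dagger$ add up to the density of $\vartheta_K$. Gibbs' inequality, with reference density $\varphi/(K+1)$ for each, yields

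$$H(\rho_K)+\sum_{k<K}H(\rho_k^\dagger)\le\log(K+1)+\frac{d+1}2\log2\pi+\frac12\mathbb E\|\vartheta_K\|^2.$$

The norm of $\vartheta_K$ is at most $2$ plus the length of the longest step. By (3), $\mathbb E\|\vartheta_K\|^2\le8+C\eta^2\sum_kR_k^2\le C$. Also $-H(\rho_0)\le(d+1)\log(1/\nu)$, because $\rho_0\le\nu^{-(d+1)}$. The last term of (4) is at most $C\eta^2R_k^2$. Summing (4) over $k$ proves the lemma. ■

## 4. Convergence of gradient descent with noise injection

### 4.1. Descent and gradient domination

The usual descent lemma charges a variance term at each step, and here that term can exceed the progress made. The next lemma replaces it by a multiple of the summable quantity $I_k$.

**Lemma 3** *For every admissible sequence and every $k<K$,*

$$\|e_{k+1}\|_n^2\le\|e_k\|_n^2-\frac\eta2D_k+C\eta R_k^2I_k+\|e_k-r_k\|_n^2.$$

When $I_k$ is small, the law of the neuron is nearly invariant under short shifts along one input. It then cannot concentrate where the gradient vanishes.

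**Lemma 4** *Let $b=1/(2\sqrt{dp})$. Suppose that the sequence is admissible, that $\mathbb P(\|\vartheta_k\|\le b)\ge\frac12$, and that $\tau>0$ satisfies $3\sqrt d\,\eta R_k\le\tau\le b/(2p)$. Under Assumption 1,*

$$R_k^2\le Cn^2p\,(4/\tau)^{2p}D_k+Cn^4p^5\,\frac{\tau^2}{\eta^2}\,I_k.$$

Appendices B and C contain the proofs.

### 4.2. Convergence from every initialization

We return to the original units.

**Theorem 5** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1 and 2 hold, let $K\ge3$ and $\delta\in(0,1)$, and put $A=C_0\,ndp\log K$. Suppose that*

$$\zeta\ge A^{13p}B,\qquad\gamma=\frac m{A^3\zeta^2},\qquad m\ge\frac{A^{28p}K^7}{\delta^2}.$$

*Then, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\frac1K\sum_{k<K}f_\zeta(x_k)\le\frac{\zeta^4}K\qquad\text{and}\qquad\frac1K\sum_{k<K}f(x_k+\zeta u_k)\le\frac{\zeta^4}K.$$

The proof is in Appendix D. With $\zeta=A^{13p}B$, a loss of $\varepsilon\le B^4/3$ is reached within

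$$K=\big(ndp\log(B^4/\varepsilon)\big)^{\mathcal O(p)}\,\frac{B^4}\varepsilon$$

steps. The time and the width are thus polynomial for constant $p$, and quasi-polynomial for inputs with a constant angular separation. Neither $K$ nor $\zeta$ grows with the width.

The second inequality produces an ordinary ReLU network with small training loss. The first says that the loss also stays small under fresh noise. A tangent-kernel argument at $x_0$ cannot give it: at $x_0=0$, for instance, the Jacobian of the noise-averaged network has rank one.

## 5. Three-layer networks

Our two-layer model is the standard network with weights $x/\sqrt m$. The same convention with one more hidden layer gives

$$N_i(x)=m^{-3/2}\big\langle a,\sigma(W_2\,\sigma(W_1z_i))\big\rangle,\qquad W_1\in\mathbb R^{m\times d},\quad W_2\in\mathbb R^{m\times m}.$$

This class contains every two-layer network of width $m$. We define $f$ and $f_\zeta$ as before and consider $x_{k+1}=x_k-\gamma\nabla f(x_k+\zeta u_k)$, with or without freezing of coordinates.

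**Theorem 6** *Let the inputs be unit vectors whose convex hull contains $0$, let $|y_i|=1$, and let $m$ be sufficiently large in terms of $n$.*

*(a) Let $0<\zeta\le m^{2/5}$. Suppose that at $x_0$ the rows of $W_1$ have norm at most $\zeta$ and all entries of $W_2$ are at most $-1$. Then $f_\zeta(x_0)\ge\frac14$. For every stepsize, $x_0=x_1=\dots=x_K$ with probability at least $1-Ke^{-cm^{1/5}}$.*

*(b) Let $\zeta\ge m^{2/5}$. Then $f_\zeta(x)\ge\frac1{11n}$ for every $x$.*

The proof is in Appendix E. The point with $W_1=0$, $a=0$ and all entries of $W_2$ equal to $-1$ is therefore bad for every noise level. Three planar inputs at angles of $120^\circ$ satisfy the hypotheses of both theorems, with $p=4$.

Dead layers are a familiar obstacle [11]. Theorem 6 shows that they survive noise much larger than the individual weights. A second-layer neuron sums $m$ nonnegative signals, so its weights contribute order $m$ while the noise contributes only order $\zeta\sqrt m$.

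## 6. Discussion and Conclusion

Mishchenko and Stich warned that a single noise level may be too weak to change anything or too strong to keep a good solution. Our results show that this dilemma depends on depth. For sufficiently wide two-layer networks, one level works for all initializations of a given size. For three layers, there are initializations for which no level works.

Theorem 5 has several limits. It uses full gradients and the norm safeguard, and its noise is much larger than the initial weights. It controls the smoothed loss and the perturbed networks, but not $f(x_k)$ itself. Its exponents are large and have not been optimized. The separation is also a worst-case statement and does not describe deep networks at a typical random initialization.

## Appendix A. Proof of Lemma 1

We use two known facts.

- Suppose a family of sets has $s$ real parameters, and membership can be decided with $t$ arithmetic operations and comparisons. Then its VC dimension is at most $4s(t+2)$ ([7]; [1, Theorem 8.4]).
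- Let $X_1,\dots,X_m$ be independent, and let a function class have envelope $Y$ and subgraphs of VC dimension at most $v\ge1$. Symmetrization and the entropy integral [19, Sections 2.2, 2.3 and Theorem 2.6.7] give
$$\mathbb E\sup_Z\Big|\frac1m\sum_j\big(Z(X_j)-\mathbb EZ(X_j)\big)\Big|\le C\sqrt{\frac vm\max_j\mathbb EY(X_j)^2}.$$

Let $X_j=(\theta_{j,0},u_{j,0},\dots,u_{j,K-1})$. For a fixed admissible sequence $r$, run (1) and set $Z_r^{i,k}(X_j)=\psi_i(\theta_{j,k}+u_{j,k})$. This function has at most $nK$ parameters and takes $\mathcal O(ndK)$ operations to evaluate. Hence $v\le Cn^2dK^2$ for each pair $(i,k)$.

Let $U_j=\max_k\|u_{j,k}\|$. By (2), $\|\theta_{j,k}\|\le2+U_j$. Thus $Y=2(1+U_j)^2$ is an envelope, and

$$\mathbb EY^2\le CKd^2.\tag{5}$$

Sum the maximal inequality over the $nK$ pairs $(i,k)$ and apply Markov's inequality. With probability at least $1-\delta/2$, simultaneously for all $i$, $k$ and admissible $r$,

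$$\Big|\frac1m\sum_j\big(Z_r^{i,k}(X_j)-\mathbb EZ_r^{i,k}(X_j)\big)\Big|\le\frac{Cn^2d^{3/2}K^{5/2}}{\delta\sqrt m}.$$

When $r$ is the realized prefix $(r_0,\dots,r_{k-1})$, the empirical average equals $(r_k+y)_i$.

It remains to account for $\xi$. The process $\vartheta_k-\xi$ follows (1) with noise $u_k+\xi$. Therefore $\psi_i(\vartheta_k+u_k)$ equals $Z_r^{i,k}$ evaluated with every noise vector shifted by $\xi$. The $\chi^2$-divergence of the shifted Gaussian law from the original one is $e^{K\|\xi\|^2}-1\le CKd\nu^2$. By Cauchy–Schwarz and (5), the shift changes the expectation by at most $CKd^{3/2}\nu$. ■

## Appendix B. Proof of Lemma 3

Write $h=h_{r_k}$, $V=V_{r_k}(\vartheta_k+u_k)$ and $R=R_k$. The case $R=0$ is trivial. For every $\lambda\in\mathbb R^n$,

$$\langle\lambda,e_{k+1}-e_k\rangle_n=\mathbb E[h_\lambda(\vartheta_k-\eta V)-h_\lambda(\vartheta_k);\mathcal A_k].$$

Taylor's formula with (2) and (3) gives

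$$\|e_{k+1}-e_k\|_n\le C\eta\sqrt{D_k}+C\eta^2R^2.\tag{6}$$

For $\lambda=r_k$ we use the trapezoid rule, whose error involves third derivatives. Since $\mathbb E[\langle V,\nabla h(\vartheta_k)\rangle;\mathcal A_k]=D_k$,

$$2\langle r_k,e_{k+1}-e_k\rangle_n\le-\eta D_k-\eta\,\mathbb E[\langle V,\nabla h(\vartheta_{k+1})\rangle;\mathcal A_k]+C\eta^3R^4.\tag{7}$$

We now bound the middle term. By (3), there is an absolute constant $C_1$ such that, for $\|\theta\|\le3$ and every vector $s$,

$$\mathbb E\exp\langle s,V_{r_k}(\theta+u)\rangle\le\exp\big(\langle s,\nabla h(\theta)\rangle+C_1R^2\|s\|^2\big).$$

Define

$$\Gamma(\theta,v)=-\mathbf 1\{\|\theta\|\le3\}\,\frac{\langle V_{r_k}(v),\nabla h(\theta)\rangle}{C_1R^2}.$$

Then $\int e^{\Gamma(\theta,v)}\varphi(v-\theta)\,dv\le1$ for every $\theta$. The inequality $\log t\le t-1$ gives

$$\iint\Gamma P_k-\mathrm{KL}_k=\iint P_k\log\frac{e^\Gamma Q_k}{P_k}\le\iint e^\Gamma Q_k-\iint P_k\le0.$$

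On $\mathcal A_k\cap\{\|\vartheta_{k+1}\|>3\}$ we have $\eta\|V\|>1$, so (2) gives $|\langle V,\nabla h(\vartheta_{k+1})\rangle|\le CR\eta^2\|V\|^3$. Combining the two cases,

$$-\mathbb E[\langle V,\nabla h(\vartheta_{k+1})\rangle;\mathcal A_k]\le C_1R^2\,\mathrm{KL}_k+C\eta^2R^4\le CR^2I_k.\tag{8}$$

Finally,

$$\|e_{k+1}\|_n^2\le\|e_k\|_n^2+2\langle r_k,e_{k+1}-e_k\rangle_n+2\|e_{k+1}-e_k\|_n^2+\|e_k-r_k\|_n^2.$$

Insert (6)–(8), and use $C\eta^2D_k\le\eta D_k/2$ for small $\eta$. ■

## Appendix C. Proof of Lemma 4

We drop the index $k$, write $V=V_r$, and assume $R>0$. Let $\mathbb B_s$ be the centered ball of radius $s$. The event $\|\vartheta\|\le b$ is contained in $\mathcal A$, so $\int_{\mathbb B_b}\rho\ge\frac12$. Choose $i$ with $|r_i|$ maximal, so that $R\le|r_i|\le\sqrt nR$.

**Step 1: small information gives approximate shift invariance.** Pinsker's inequality gives $\|P-Q\|_1\le\sqrt{2\,\mathrm{KL}}$. Replacing the factor $\varphi(v-\theta-\eta V(v))$ in $P$ by $\varphi(v-\theta)$ changes $P$ in $L^1$ by

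$$\mathbb E\Big[\big|e^{-\eta\langle V,u\rangle-\eta^2\|V\|^2/2}-1\big|;\mathcal A\Big]\le C\eta R.$$

Here $V$ is evaluated at $\vartheta+u$, and we used (3) and $\eta R\le c$. Therefore

$$\iint|\rho(\theta+\eta V(v))-\tilde\rho(\theta)|\,\varphi(v-\theta)\,d\theta\,dv\le C\sqrt I.\tag{9}$$

**Step 2: a shift along $z_i$.** Decompose $v^w=tz_i+v^\perp$ with $v^\perp\perp z_i$, and put $\beta=1/(4n\sqrt p)$. Let $\mathcal G$ be the set of $v$ such that

$$1\le v^a\le2,\qquad0<t<\beta,\qquad\|v^\perp\|\le2\sqrt d,\qquad|\langle v^\perp,z_l\rangle|>\beta\ \text{ for all }l\ne i.$$

Assumption 1 and Bernoulli's inequality give $1-\langle z_i,z_l\rangle^2\ge1/p$. Under $\varphi$, each of the last two conditions therefore fails with probability at most $\frac14$. Hence $\int_{\mathcal G}\varphi\ge c\beta$.

Let $\bar v$ be the reflection of $v$ that replaces $t$ by $-t$. For $v\in\mathcal G$ we have $\|v\|\le3\sqrt d$. Thus $\varphi(v-\theta)$ and $\varphi(\bar v-\theta)$ are at least $c\varphi(v)$ for $\theta\in\mathbb B_{3b}$. By (9) and the triangle inequality, some $v\in\mathcal G$ satisfies

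$$\int_{\mathbb B_{3b}}|\rho(\theta+\eta V(v))-\rho(\theta+\eta V(\bar v))|\,d\theta\le C\sqrt I/\beta.$$

Set $\omega=\eta(V(v)-V(\bar v))$. Since $\eta\|V(\bar v)\|\le\tau\le b$,

$$\int_{\mathbb B_{2b}}|\rho(\theta+\omega)-\rho(\theta)|\,d\theta\le C\sqrt I/\beta.\tag{10}$$

The activation patterns of $v$ and $\bar v$ differ only at input $i$. So $\omega^w=\alpha z_i$ with $\alpha=\eta v^ar_i/n$, and $\eta R/n\le|\alpha|\le\tau$. Also $|\omega^a|\le2\beta\eta R\le|\alpha|$, so $\|\omega\|\le2|\alpha|$.

Let $M=\lfloor\tau/|\alpha|\rfloor$. Then $\tau/2\le M|\alpha|\le\tau$, $M\le n\tau/(\eta R)$ and $pM\|\omega\|\le b$. Applying (10) at most $pM$ times gives, for $j=0,\dots,p$,

$$\int_{\mathbb B_b}|\rho(\theta+jM\omega)-\rho(\theta)|\,d\theta\le\kappa:=\frac{Cn^2p^{3/2}\tau\sqrt I}{\eta R}.\tag{11}$$

**Step 3: the gradient is large at one of the shifted points.** Let $\bar g(w)=\mathbb Eg_r(w+u^w)=\partial_ah_r$. The second derivative of the smoothed ReLU is the one-dimensional density $\varphi$, so

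$$\partial_{z_i}^p\bar g(w)=\frac1n\sum_lr_l\langle z_l,z_i\rangle^p\,\varphi^{(p-2)}(\langle w,z_l\rangle).$$

For $G\sim\mathcal N(0,1)$ we have $|\varphi^{(p-2)}(s)|=(2\pi)^{-1/2}|\mathbb E[G^{p-2}\cos(sG)]|$. This is at most $L=(2\pi)^{-1/2}\mathbb EG^{p-2}$. For $s^2\le1/p$ it is at least $L/2$, because $\cos t\ge1-t^2/2$ and $\mathbb EG^p=(p-1)\mathbb EG^{p-2}$. By Assumption 1, for $\|w\|\le2b$,

$$|\partial_{z_i}^p\bar g(w)|\ge\frac{|r_i|L}n\Big(\frac12-\frac14\Big)\ge\frac R{11n}.$$

Apply the mean value theorem to the $p$-th finite difference with step $M\alpha$ along $z_i$. The absolute values of its coefficients sum to $2^p$. Hence, for every $\theta\in\mathbb B_b$, one of the points $\theta+jM\omega$, $0\le j\le p$, lies in

$$E=\Big\{(a,w):|\bar g(w)|\ge(\tau/4)^p\frac R{11n}\Big\}.$$

By the pigeonhole principle and (11), $\int_E\rho\ge\frac1{2(p+1)}-\kappa$.

If $\kappa>\frac1{4(p+1)}$, then $R^2\le Cn^4p^5\tau^2I/\eta^2$. Otherwise,

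$$D\ge\int_E\bar g^2\rho\ge\frac{c\,(\tau/4)^{2p}}{n^2p}R^2.$$

The lemma holds in both cases. ■

## Appendix D. Proof of Theorem 5

We work in the units of Section 3. The initial neurons have norm at most $A^{-13p}$, the labels satisfy $\|y\|_n\le A^{-26p}$, and $\eta=A^{-3}$. Put

$$\epsilon_0=\frac{A^{-13p}}K,\qquad\nu=\frac{\epsilon_0}{KA^2},\qquad\tau=A^{-8}.$$

For $C_0$ large, the bound in Lemma 1 is at most $\epsilon_0$, and the bound in Lemma 2 is at most $A^2$. Fix a run for which the conclusion of Lemma 1 holds, and drive the test neuron by its residuals. Define

$$\ell_k=\|e_k\|_n^2+(K+1-k)\epsilon_0^2.$$

Then $\ell_k\ge\epsilon_0^2$ for $k\le K$, and $\ell_0\le CA^{-26p}\le A^{-25p}$.

We prove by induction on $k\le K$ that

$$\sum_{l<k}R_l^2\le A^{-2}.\tag{12}$$

The case $k=0$ is trivial. Suppose that (12) holds for some $k<K$.

**The loss stays small.** Lemma 1 gives $\|r_l-e_l\|_n\le\epsilon_0$, and hence $R_l^2\le2\ell_l$, for all $l\le k$. For $l<k$, Lemma 3 gives

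$$\ell_{l+1}\le(1+C\eta I_l)\ell_l-\frac\eta2D_l.\tag{13}$$

By Lemma 2, $\ell_l\le\ell_0e^{C\eta A^2}\le2\ell_0$ for $l\le k$. In particular, $R_l^2\le A^{-24p}$ for $l\le k$.

It follows that $\sum_{l\le k}R_l^2\le2A^{-2}$, so $(r_0,\dots,r_k)$ is admissible. Thus (13) also holds for $l=k$, and $\sum_{l\le k}I_l\le A^2$. Divide (13) by $\ell_l$, take logarithms and sum:

$$\sum_{l\le k}\frac{\eta D_l}{\ell_l}\le2\log\frac{\ell_0}{\ell_{k+1}}+C\eta A^2\le4\log\frac1{\epsilon_0}+1\le A^2.\tag{14}$$

**The test neuron stays near the origin.** Since $\ell_l\le2R_l^2+(K+3)\epsilon_0^2$, we have $\sum_{l\le k}\ell_l\le5A^{-2}$. Cauchy–Schwarz and (14) give

$$\sum_{l\le k}\eta\sqrt{D_l}\le\sqrt{A^2\cdot5\eta A^{-2}}=\sqrt5\,A^{-3/2}.$$

Split each step of the test neuron into its conditional mean and a martingale difference. The mean of step $l$ has $L^2$ norm $\eta\sqrt{D_l}$. By (3) and admissibility, the accumulated martingale has $L^2$ norm at most $C\eta$. Therefore, for $l\le k$,

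$$\big(\mathbb E\|\vartheta_l\|^2\big)^{1/2}\le2A^{-13p}+\sqrt5A^{-3/2}+C\eta\le\frac b2.$$

By Markov's inequality, $\mathbb P(\|\vartheta_l\|\le b)\ge\frac34$.

**Closing the induction.** We also have $3\sqrt d\,\eta R_l\le\tau\le b/(2p)$, so Lemma 4 applies to every $l\le k$. By (14), $\sum_{l\le k}D_l\le2\ell_0A^5$. Summing Lemma 4 gives

$$\sum_{l\le k}R_l^2\le A^2\cdot A^{18p}\cdot2\ell_0A^5+A^5\cdot A^{-10}\cdot A^2\le2A^{7-7p}+A^{-3}\le A^{-2}.$$

This proves (12) for all $k\le K$. As $f(x_k+u_k)=R_k^2/2$, the second claim follows after undoing the rescaling.

**The smoothed loss.** Let $\bar r_k$ be the conditional mean of $r_k$ given $u_0,\dots,u_{k-1}$. Let $s_k$ be the conditional mean of $\|r_k-\bar r_k\|_n^2$. Then

$$f_1(x_k)=\tfrac12\|\bar r_k\|_n^2+\tfrac12s_k\le R_k^2+\|r_k-\bar r_k\|_n^2+\tfrac12s_k.$$

Admissibility of $(r_0,\dots,r_{k-1})$ is determined by the past. Given the past, $r_k+y$ is an average of $m$ independent terms. By (5), the last two terms, restricted to the event of admissibility, have expectation at most $CKd^2/m$.

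By Markov's inequality, the sum of these restricted terms over $k<K$ is at most $CK^2d^2/(\delta m)\le\frac12$ with probability at least $1-\delta/2$. Together with (12), this gives $\sum_{k<K}f_1(x_k)\le1$ with probability at least $1-\delta$. Multiplying by $\zeta^4$ proves the first claim. ■

## Appendix E. Proof of Theorem 6

For an input $z_i$, let $h\in\mathbb R^m$ be the output of the perturbed first layer. Its coordinates are independent and nonnegative.

**Part (a).** Each coordinate of $h/\zeta$ has the form $\sigma(s+G)$ with $|s|\le1$ and $G\sim\mathcal N(0,1)$. By Chernoff's bound and Gaussian concentration, $\|h\|_1\ge c\zeta m$ and $\|h\|\le3\zeta\sqrt m$, except with probability $2e^{-cm}$.

Given such an $h$, each second-layer pre-activation is Gaussian, with mean at most $-\|h\|_1$ and standard deviation $\zeta\|h\|$. It is nonnegative with probability at most $e^{-cm/\zeta^2}\le e^{-cm^{1/5}}$.

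Take a union bound over the $n$ inputs and $m$ neurons. For large $m$, all these pre-activations are negative except with probability $e^{-cm^{1/5}}$. In that case the output and the gradient vanish, and the loss is $\frac12$. This gives $f_\zeta(x_0)\ge\frac14$, and a union bound over the $K$ steps finishes part (a).

**Part (b).** We first show that $X=\sigma(G-t)$ satisfies, for $t\le t_*$ and $t_*\ge0$,

$$\sqrt{\operatorname{Var}X\cdot\mathbb EX^2}\ge\frac{\mathbb EX}{3(1+t_*)}.\tag{15}$$

If $t\le0$, then $\operatorname{Var}X\ge\operatorname{Cov}(X,G)^2=\mathbb P(G>t)^2\ge\frac14$, which suffices. If $t>0$, then $\mathbb P(X>0)\le\frac12$, so $\operatorname{Var}X\ge\frac12\mathbb EX^2$. By the Mills ratio bound, the density of $X$ given $X>0$ is at most $1+t$. Hence $\mathbb EX^2/\mathbb EX\ge\mathbb E[X\mid X>0]\ge\frac1{2(1+t)}$, and (15) follows.

Now fix any $x$. Since $0$ lies in the convex hull of the inputs, every row of $W_1$ has a nonnegative inner product with some input. So some $z_i$ has this property for at least $m/n$ rows. For this input and large $m$, we have $\|h\|^2\ge c\zeta^2m/n$ with probability at least $\frac12$.

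Condition on such an $h$. The output at $z_i$ is then

$$S\sum_{l=1}^m(a_l+\zeta G_l')X_l,\qquad S=\frac{\zeta\|h\|}{m^{3/2}},\qquad X_l=\sigma(G_l-t_l),$$

with fixed numbers $t_l$ and independent standard Gaussians $G_l,G_l'$.

Put $t_*=2\sqrt{\log m}$, and condition further on $X_l=0$ for all $l$ with $t_l>t_*$. This event has probability at least $\frac12$ and does not affect the other terms. Let $\mu$ be the resulting conditional mean of the output. By the arithmetic-geometric mean inequality and (15), the conditional variance is

$$S^2\sum_{t_l\le t_*}\big(a_l^2\operatorname{Var}X_l+\zeta^2\,\mathbb EX_l^2\big)\ge\frac{2S\zeta}{3(1+t_*)}|\mu|\ge|\mu|.$$

The last step holds for large $m$, because $S\zeta\ge c\zeta^3/(m\sqrt n)\ge cm^{1/5}/\sqrt n$.

The conditional squared error at $z_i$ is therefore at least $(|\mu|-1)^2+|\mu|\ge\frac34$. Hence $f_\zeta(x)\ge\frac1{2n}\cdot\frac14\cdot\frac34\ge\frac1{11n}$. ■
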